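# Quasi-Polynomial Approximate Dynamic Programming for Persistent Monitoring Among Many Slow Doors, up to a Small Change in Their Odds

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study a robot team that must repeat a task as often as possible, subject to a linear temporal logic formula, among $D$ doors driven by independent, fully observed Markov chains. The robots may pause, and the formula has no next operator. The resulting Markov decision process is exponentially large in $D$, and slow doors also defeat methods based on a short look-ahead. We give an approximate dynamic programming algorithm whose guarantee involves no mixing time. Let $n$ bound $D$, the size of the robot–automaton graph, and the expected duration of a fixed tour of that graph. For two-state doors whose two switching probabilities sum to at most one, the algorithm takes $(n/\varepsilon)^{O(\delta^{-1}\log(n/\varepsilon))}$ operations. Its policy satisfies the formula almost surely. With high probability, its average cycle time is at most $1+\varepsilon$ times the optimum of the environment in which every door's odds of being open are multiplied by $e^{-\delta}$. Two guarantees against the true optimum follow. The time remains quasi-polynomial if all odds are perturbed by one random factor near one. For missions that return to a base in every cycle, the worst-case exponent is, up to logarithms, the square root of the number of doors plus door updates per tour. These results rest on a finite-horizon theorem for arbitrary independent finite chains: a basis of logarithmic degree matches every policy that watches each door through a slightly lossy sensor. Under the randomized exponential time hypothesis, the exponent in that theorem is optimal up to a factor $O(\log\log n)$.**

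***Index Terms*—Approximate dynamic programming (ADP), Markov decision process (MDP), multiagent system, noise stability, smoothed analysis, temporal logic constraints.**

## I. Introduction

A linear temporal logic (LTL) formula can state what a robot team must always avoid and what it must do again and again [2]. It does not say how quickly the work should be done. Ding *et al.* [3] therefore minimize the average cost per cycle (ACPC) of a recurring task among the policies that satisfy the formula. Their algorithm is dynamic programming on the product of an MDP and an automaton.

Deng, Chen, and Belta [1] apply this framework to teams moving among doors that open and close as independent Markov chains. To handle large instances, they approximate the relative cost by a few Krylov basis functions and fit the coefficients by simulation. They prove that the fit converges for a fixed policy, but they do not bound the loss of the final policy. Each iteration is also linear in the number of MDP states, which is at least $2^D$ for $D$ doors. This leaves a basic question: is there a small basis that provably yields a good policy when there are many doors?

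The question is hardest when the doors are slow. A distant door that is open now will probably still be open when a robot arrives, so good decisions can depend on all doors at once. Sampling methods that avoid the state space [5], [6] have bounds exponential in the planning horizon, and the horizon must cover the time a door takes to reopen.

We answer the question, up to a small change in the door parameters, for robots that may pause and formulas without the next operator. We approximate the probability that the team takes a given move, conditional on the current door states. For a policy that sees each door through a slightly lossy sensor, this probability is close to a polynomial of logarithmic degree. The door dynamics preserve degree at every speed, so the polynomials obey the flow equations of the MDP exactly. Convex optimization then finds a policy that is almost as good as every such policy (Theorems 1 and 2).

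For two-state doors, lowering the odds of being open acts as such a sensor. When each door's two switching probabilities sum to at most one, this gives three guarantees (Theorem 3).

1) In quasi-polynomial time, we come within $1+\varepsilon$ of the optimal cycle time for slightly lower odds.
2) If all odds are multiplied by one random factor near one, we come within $1+\varepsilon$ of the true optimum, with high probability and in quasi-polynomial time.
3) If every cycle passes through a base, no perturbation is needed at a larger cost. For a fixed team, comparable door speeds, and open probabilities bounded below, the time is $\exp(\tilde O(\sqrt{D\Delta}))$, where $\Delta$ is the diameter of the robot–automaton graph.

Running times are measured in the parameter $n$ of (2), which includes the expected duration of a tour and grows exponentially with the number of robots. We do not obtain quasi-polynomial time against the true optimum for every two-state instance. For doors with many states, Proposition 2 gives a conditional lower bound that nearly matches Theorem 1.

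## II. Problem Formulation

### A. Environment and Mission

Door $i\in\{1,\dots,D\}$ is an irreducible aperiodic Markov chain $s_{i,t}$ with at most $m$ states, transition matrix $P_i$, and stationary law $\pi_i$. Each state is labeled open or closed, and at least one is open. The doors are independent, and a central controller observes $s_t=(s_{1,t},\dots,s_{D,t})$. Write $\pi=\bigotimes_i\pi_i$.

There are $R$ robots on a graph of rooms, with travel times expanded into unit steps. A robot can start crossing a door only when it is open. The mission is $\phi=\varphi\wedge\mathsf{GF}\psi$, where $\psi$ is the recurring task. This is the model of [1], to which we add one assumption.

*Assumption 1:* Each robot may stay where it is at any step, and $\phi$ does not contain the next operator. A cycle is completed whenever $\psi$ changes from false to true.

### B. MDP Construction

Form the product of the team configurations with a deterministic Rabin automaton for $\phi$. Its edges are the joint moves. The move in which all robots stay is a *waiting loop* and does not advance the automaton. This is sound because formulas without the next operator are invariant under stuttering [2].

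An edge $e$ is *available* when $s_t$ lies in its *guard* $A_e$, the set of door states in which the at most $R$ doors it enters are open. Put $\psi_e=1$ if $e$ completes a cycle, and $\psi_e=0$ otherwise. Every guard holds infinitely often, so the team can follow any path almost surely.

For a Rabin pair, delete the vertices that may be visited only finitely often. An *accepting component* is a reachable strongly connected component of the remainder that contains an accepting vertex of the pair and an edge with $\psi_e=1$. Every run that satisfies $\phi$ and completes infinitely many cycles eventually stays in such a component.

As in [1], we treat each component separately. Fix one, $G=(X,E)$, with $N=|X|$ vertices and diameter $\Delta$. Together with the doors it forms a communicating MDP.

For $x,x'\in X$, fix a path from $x$ to $x'$ that contains an accepting vertex and a cycle-completing edge. A *tour* follows this path, waiting at each edge until it is available. A run that stays in $G$ and completes infinitely many tours satisfies $\phi$. Let $H$ be a known integer that bounds the expected duration of every tour from every door state.

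### C. Optimization Problem

A policy $\mu$ chooses at each time $t$ an available edge $e_t$ leaving the current vertex $x_t$. It may use the history and randomization. Its cycle rate and average cycle time are

$$\nu(\mu)=\liminf_{t\to\infty}\frac1t\,\mathbb E\sum_{u<t}\psi_{e_u},\qquad J(\mu)=\frac1{\nu(\mu)}.\tag{1}$$

For stationary policies with one recurrent class, $J$ is the ACPC of [1].

Let $\nu^\star=\sup_\mu\nu(\mu)$ and $J^\star=1/\nu^\star$. In a finite communicating MDP, $\nu^\star$ does not depend on the initial state and is attained by a stationary policy [4]. Repeating tours gives $\nu^\star\ge1/H$ by Wald's inequality, so $1\le J^\star\le H$.

*Problem 1:* Find a policy that satisfies $\phi$ almost surely and has $J(\mu)$ close to $J^\star$.

We count arithmetic operations, including square roots and random draws, in terms of

$$n=\max\{2,|E|,D,m,H\}.\tag{2}$$

Our analysis compares with the following class of policies.

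*Definition 1 (Lossy policies):* A *sensor* for door $i$ is a process $y_{i,t}$, finite-valued at each time, such that the law of $s_{i,t+1}$ given the door's and the sensor's histories up to $t$ is $P_i(s_{i,t},\cdot)$. The $D$ door–sensor pairs are independent. A sensor is *$\delta$-lossy* if, for every $t$ and every function $u$,

$$\operatorname{Var}\big(\mathbb E[u(s_{i,t})\mid y_{i,0},\dots,y_{i,t}]\big)\le e^{-\delta}\operatorname{Var}\big(u(s_{i,t})\big).\tag{3}$$

A *$\delta$-lossy policy* chooses $e_t$ from the readings of such sensors up to time $t$ and an independent random seed. Its edges must almost surely form a path and be available.

Let $\nu_\delta$ be the supremum of $\nu$ over $\delta$-lossy policies, with the doors started from $\pi$. These policies may use every door and unlimited memory. The sensors appear only in the analysis, and the algorithm does not need to know them.

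## III. Approximate Dynamic Programming Approach

### A. Reformulation of the ACPC Problem

We reduce Problem 1 to a finite-horizon problem, which we state in more generality than the reduction needs.

*Problem 2:* We are given $D$ independent Markov chains with at most $m$ states each and arbitrary initial laws. They need not be ergodic. We are also given a directed graph with edge set $E$, a start vertex $x_0$, a horizon $T$, guards $A_{t,e}$, and rewards $c_{t,e}(s)\in[0,1]$. Guards and rewards can be evaluated in polynomial time, and every vertex has a loop that is always available. Maximize
$$V(\mu)=\mathbb E\sum_{t<T}c_{t,e_t}(s_t).$$

Let $V_\delta$ be the supremum of $V$ over $\delta$-lossy policies.

For an integer $a\ge2$, put $T_0=aH$ and $T=a^3NH$. The *episode* is the following instance of Problem 2. Add to $G$ a start vertex with a waiting loop and an edge to each $x'\in X$. These last edges are available only at $t=0$. The nonwaiting edges of $G$ are unavailable for $t<T_0$ and have their usual guards afterward. The reward is $\psi_e$, and the doors start from $\pi$.

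An episode policy defines a *slotted policy* for Problem 1. Divide time into slots of length $T$. In each slot, simulate the episode policy on the observed doors, and send the real team on a tour to the vertex $x'$ that it selects (any vertex if it selects none). If the tour ends within $T_0$ steps, the team waits and then copies the simulated moves from time $T_0$ on. Otherwise it waits from time $T_0$ until the slot ends.

*Lemma 1:* Every slotted policy satisfies $\phi$ almost surely. If the episode policy has value at least $V_\delta-1$, the slotted policy has cycle rate at least $\nu_\delta-4/a$.

The proof is in Appendix A. Sections III-B to III-D concern Problem 2.

### B. Linear Parametric Approximation

Let $\pi_t$ be the law of $s_t$, which is a product measure. Norms of functions at time $t$ are taken with respect to $\pi_t$. The *densities* of a policy are
$$q_{t,e}(s)=\Pr(e_t=e\mid s_t=s).$$
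Define the backward operator $(B_tu)(s')=\mathbb E[u(s_t)\mid s_{t+1}=s']$. It does not increase $L^1$ norms.

For both ordinary and lossy policies, $e_t$ and $s_{t+1}$ are independent given $s_t$. Hence $f=q$ solves the *flow equations*

$$\sum_{e\in\mathrm{Out}(x)}f_{0,e}=\mathbf 1[x=x_0],\qquad \sum_{e\in\mathrm{Out}(x)}f_{t+1,e}=B_t\sum_{e\in\mathrm{In}(x)}f_{t,e}\tag{4}$$

for all vertices $x$ and all $t<T-1$.

For each door and time, choose an orthonormal basis of the mean-zero functions of $s_{i,t}$. For $I\subseteq\{1,\dots,D\}$, let $\mathcal H_{t,I}$ be the span of the products that contain one such basis function for each $i\in I$. These spaces decompose $L^2(\pi_t)$ orthogonally.

Fix a degree $k$. Let $\chi_t(s)$ be the vector of all such products with $|I|\le k$, including the constant $1$. It has at most $d=(Dm)^k$ entries. Let $\Pi_t$ be the orthogonal projection onto their span. We use the parameterization

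$$f_{t,e}(s)=r_{t,e}'\chi_t(s).\tag{5}$$

The operator $B_t$ is a tensor product of one-door operators, each of which fixes constants and preserves means. It therefore maps $\mathcal H_{t,I}$ into $\mathcal H_{t+1,I}$, and

$$\Pi_{t+1}B_t=B_t\Pi_t.\tag{6}$$

Thus projecting a solution of (4) gives another exact solution. Under (5), the flow equations are explicit linear equations in $r=(r_{t,e})$, whose coefficients are products of at most $k$ one-door matrix entries.

*Lemma 2:* The densities of a $\delta$-lossy policy satisfy, for every $t$,
$$\sum_{e}\|q_{t,e}-\Pi_tq_{t,e}\|_1\le\sqrt{|E|}\,e^{-\delta k/2}.$$

The proof is in Appendix B.

### C. From Approximate Flows to Policies

A solution of (4) may be negative, or positive on an unavailable edge. Set
$$\bar f_{t,e}(s)=\max\{f_{t,e}(s),0\}\,\mathbf 1[s\in A_{t,e}].$$
At time $t$ and vertex $x$, the policy $\mu_f$ chooses $e\in\mathrm{Out}(x)$ with probability proportional to $\bar f_{t,e}(s_t)$. It waits if all these numbers vanish, so it never uses an unavailable edge. Define

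$$F(f)=\sum_{t,e}\Big(\mathbb E\big[c_{t,e}(s_t)f_{t,e}(s_t)\big]-2T\,\|f_{t,e}-\bar f_{t,e}\|_1\Big).\tag{7}$$

The number $|f_{t,e}(s)-\bar f_{t,e}(s)|$ is the distance from $f_{t,e}(s)$ to $[0,\infty)$ if the edge is available, and to $\{0\}$ otherwise. Hence $F$ is concave.

Write $F(r)$ for its value under (5). Let $\mathcal K$ be the set of $r$ that satisfy (4) and $\|r\|^2\le T$. This set contains the coefficients of the policy that always waits.

*Lemma 3:* Every solution $f$ of (4) satisfies $V(\mu_f)\ge F(f)$. Moreover,
$$\max_{r\in\mathcal K}F(r)\ge V_\delta-3T^2\sqrt{|E|}\,e^{-\delta k/2}.$$

The proof is in Appendix C.

### D. Approximation Through Simulation

Given $r$, simulate one door trajectory $s_0,\dots,s_{T-1}$. Put $\zeta_{t,e}=-\mathbf 1[f_{t,e}(s_t)<0]$ if $s_t\in A_{t,e}$, and $\zeta_{t,e}=\operatorname{sign}f_{t,e}(s_t)$ otherwise. The vector $g$ with blocks

$$g_{t,e}=\big(c_{t,e}(s_t)-2T\zeta_{t,e}\big)\chi_t(s_t)\tag{8}$$

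has as its expectation a supergradient of $F$ at $r$. Using a fresh trajectory for each of $M$ iterations, we update

$$r^{j+1}=\operatorname{Proj}_{\mathcal K}\big(r^j+\alpha g^j\big),\qquad \alpha=\frac{2}{3T\sqrt{|E|dM}}.\tag{9}$$

The set $\mathcal K$ is a ball within an affine subspace. Projecting onto it takes one least-squares solve and one rescaling.

*Proposition 1:* If $r^1\in\mathcal K$ and $\hat r=M^{-1}\sum_{j=1}^Mr^j$, then
$$\mathbb E\Big[\max_{\mathcal K}F-F(\hat r)\Big]\le6T^2\sqrt{|E|d/M}.$$

The proof is in Appendix D. It uses only second moments of the basis, so rare door states cause no difficulty.

### E. The Algorithm and Its Complexity

**Algorithm 1: Low-Degree ADP.**

*Input:* An instance of Problem 2 and $\delta,\eta,\beta\in(0,1]$.

1. Set $k=\lceil2\delta^{-1}\ln(6T^2\sqrt{|E|}/\eta)\rceil$, $d=(Dm)^k$, and $M=\lceil144\,T^4|E|d/(\eta\beta)^2\rceil$.
2. Construct the bases $\chi_t$ and the linear equations (4).
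3. Starting from the waiting policy, run $M$ iterations of (9).
4. Return $\mu_f$, where $f$ is given by (5) with $r=\hat r$.

*Theorem 1:* For every instance of Problem 2, Algorithm 1 returns, with probability at least $1-\beta$, a policy of value at least $V_\delta-\eta$. The algorithm, and each decision of its policy, takes
$$\operatorname{poly}(T,|E|,D,m,1/\eta,1/\beta)\,(Dm)^{O(\delta^{-1}\log(2T|E|/\eta))}$$
operations.

*Proof:* Lemma 3 and the choice of $k$ give $\max_{\mathcal K}F\ge V_\delta-\eta/2$. By Proposition 1 and Markov's inequality, $F(\hat r)\ge\max_{\mathcal K}F-\eta/2$ with probability at least $1-\beta$. Since $\hat r\in\mathcal K$, Lemma 3 gives $V(\mu_f)\ge F(\hat r)$. Each step costs a polynomial in $T$, $|E|$, and $d$. ■

*Theorem 2:* Consider Problem 1 under Assumption 1, and let $\delta,\eta,\beta\in(0,1]$. In $\operatorname{poly}(1/\beta)\,(n/\eta)^{O(\delta^{-1}\log(n/\eta))}$ operations one can compute a finite-memory policy $\mu$ that satisfies $\phi$ almost surely. With probability at least $1-\beta$, it has $\nu(\mu)\ge\nu_\delta-\eta$.

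*Proof:* Take $a=\lceil4/\eta\rceil$. Apply Theorem 1 to the episode with accuracy $1$, and then apply Lemma 1. ■

The door probabilities enter the operation count only through $H$. If the tours avoid doors, they do not enter at all.

The exponent in Theorem 1 cannot be improved much. The randomized exponential time hypothesis (rETH) states that, for some $c_0>0$, no bounded-error algorithm decides 3-SAT with $v$ variables in time $2^{c_0v}$.

*Proposition 2:* Assume rETH. There is a constant $c>0$ such that the following holds for every fixed $\delta\in(0,1]$. No randomized algorithm achieves the guarantee of Theorem 1, with $\beta=1/4$, in time
$$n^{c\,\delta^{-1}\ln n/\ln\ln n}$$
for synthesis and for each decision. Here $n=\max\{T,|E|,D,m,1/\eta\}$.

The proof is in Appendix E. The bound concerns the usual bit model of computation. Its instances have many-state chains and guards that test their states, so it does not apply to two-state doors.

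### F. Related Work

The flow formulation of an MDP is due to Manne [10]. Abbasi-Yadkori, Bartlett, and Malek [9] restrict it to a linear span, penalize violations, apply stochastic subgradients, and extract a policy from the positive part. Algorithm 1 follows their template, and Proposition 1 is the standard analysis of [22]. Their guarantee is relative to the chosen span and assumes fast mixing. Our contribution is an explicit span that provably contains almost optimal flows, and its use for the ACPC problem.

Polynomial decision rules appear in stochastic programming [15]. Low-degree approximation is a classical tool in learning theory [11], where Chandrasekaran *et al.* [12] also compete with a perturbed benchmark. The tensorization argument in Lemma 2 is standard [13], [14]. The coupling in Lemma 4 is the monotone coupling of dynamical percolation [16]. Passing from a slightly weakened benchmark to most parameter values is Young's idea of loose competitiveness [17], which we phrase as smoothed analysis [18]. Proposition 2 uses the sum-check protocol [19] with a small-space verifier that rereads public coins, as in [20].

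For routing with random edges, Akrida *et al.* [7] solve the memoryless case in polynomial time. They prove #P-hardness for memory at least three and give a doubly exponential exact algorithm. Pla *et al.* [8] give a polynomial approximation scheme for transition look-ahead of fixed depth, where the exogenous state is renewed in a fixed number of steps. The multilevel method of [6] is polynomial for a fixed discount factor. The method of [23] scales to large exogenous states, with accuracy that depends on the chosen basis. We know of no published method with the guarantees below for many slow doors.

## IV. Case Study: Slow Two-State Doors

### A. Setup

Let door $i$ open with probability $p_i^+>0$ when closed, and close with probability $p_i^->0$ when open. Assume that $\gamma_i=p_i^++p_i^-\le1$, and put $\theta_i=p_i^+/\gamma_i$. Equivalently, the door is *updated* with probability $\gamma_i$ at each step, and an update makes it open with probability $\theta_i$. Slow doors have small $\gamma_i$. Write $\Gamma=\sum_i\gamma_i$.

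For real $z$, let $\mathcal E(z)$ be the environment with the same $\gamma_i$ and with every odds $\theta_i/(1-\theta_i)$ multiplied by $e^z$. Each switching probability then changes by a factor of at most $e^{|z|}$. Write $\nu^\star(z)$ and $J^\star(z)$ for the optimal values in $\mathcal E(z)$.

In this section, $H$ bounds the expected tour durations for all $z\in[-2,1]$. For shortest tours one may take

$$H=\Big\lceil(3\Delta+1)\Big(1+\lceil1/\gamma_{\min}\rceil\,(16/\theta_{\min})^R\Big)\Big\rceil.\tag{10}$$

Indeed, such a tour has at most $3\Delta+1$ edges. After $\lceil1/\gamma_{\min}\rceil$ steps from any state, each door is independently open with probability at least $\theta_{\min}/16$.

*Lemma 4:* In $\mathcal E(z)$ we have $\nu_\delta\ge\nu^\star(z-\delta)$ for every $\delta>0$. The function $J^\star(z)$ is nonincreasing.

The proof is in Appendix F.

### B. Guarantees for the Cycle Time

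Call $x_b\in X$ a *base* if every path in $G$ visits $x_b$ between any two cycle-completing edges. This describes missions in which the team must regroup after each round of monitoring.

*Theorem 3:* Let Assumption 1 hold, let the doors be as in Section IV-A, and let $\varepsilon,\beta,\delta,\sigma\in(0,1]$. In each case below, one can compute a finite-memory policy $\mu$ that satisfies $\phi$ almost surely. The operation counts omit a factor $\operatorname{poly}(1/\beta)$.

a) *Lower odds.* In $\mathcal E(0)$, with probability at least $1-\beta$,
$$J(\mu)\le(1+\varepsilon)\,J^\star(-\delta),$$
using $(n/\varepsilon)^{O(\delta^{-1}\log(n/\varepsilon))}$ operations.

b) *Perturbed odds.* Let the true environment be $\mathcal E(z)$, where $z$ is uniform on $[-\sigma,\sigma]$ and known to the algorithm. With probability at least $1-2\beta$,
$$J(\mu)\le(1+\varepsilon)\,J^\star(z),$$
using $(n/\varepsilon)^{O(\log^2(n/\varepsilon)/(\beta\sigma\varepsilon))}$ operations.

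c) *Worst case.* Suppose that $G$ has a base. In $\mathcal E(0)$, with probability at least $1-\beta$,
$$J(\mu)\le(1+\varepsilon)\,J^\star(0),$$
using $\exp\big(O(\varepsilon^{-3/2}\sqrt{D+\Gamma H}\,\log^4(n/\varepsilon))\big)$ operations.

The proof is in Appendix G.

*Remark 1:* Part a) loses little unless $J^\star$ changes steeply, as it may near a percolation threshold. Part b) rests on the fact that such parameter values are rare in every environment. Only one scalar is perturbed, and it is shared by all doors.

*Remark 2:* Fix $\varepsilon$, $R$, $\theta_{\min}$, and $\gamma_{\max}/\gamma_{\min}$. Then (10) gives $\Gamma H=O(D\Delta)$, however slow the doors are. If also $\Delta=O(\sqrt D)$ and $n$ is polynomial in $D$, part c) takes $\exp(\tilde O(D^{3/4}))$ operations. A single iteration of the method in [1] takes at least $2^D$.

## V. Conclusion

For robots that may pause and LTL missions without the next operator, a basis of logarithmic degree suffices to match every policy with slightly lossy door sensors. For two-state doors with switching probabilities summing to at most one, this gives quasi-polynomial synthesis up to a small change in the odds, without a mixing assumption.

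Three questions remain open. We do not know whether every two-state instance admits quasi-polynomial approximation without a change in the odds. We do not know whether Theorem 3a) can be made polynomial for fixed $\delta$. Finally, the dependence on the number of robots remains exponential.

## Appendix A: Proof of Lemma 1

Given the past, the tour in each slot fails with probability at most $H/T_0=1/a\le1/2$. Hence infinitely many tours are completed almost surely, and $\phi$ holds.

A failure loses at most $T$ cycles. The law of the doors at the start of a slot converges to $\pi$, so the expected simulated reward converges to the episode value $V$. The slotted policy therefore has

$$\nu\ge V/T-1/a.\tag{11}$$

It remains to bound $V_\delta$ from below. Take a $\delta$-lossy policy with rate $\nu'$ and path $x_0,x_1,\dots$, with the doors started from $\pi$. Put $L=aNT_0$, so that $T=aL$. Call a time $\tau$ *bad* if $x_{\tau+u}\ne x_\tau$ for all $u\in[T_0,L]$.

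Two bad times at the same vertex differ by less than $T_0$ or by more than $L$. Any $L$ consecutive times therefore contain at most $T_0$ bad times per vertex. Thus at most a fraction $NT_0/L=1/a$ of them are bad.

For a fixed $\tau$, regard $s_{\tau+t}$ as the doors of an episode. Let each sensor report its whole history up to $\tau$ at episode time $0$, and its usual readings afterward. The doors start from $\pi$, and these sensors are $\delta$-lossy.

Consider the episode policy that selects $x_\tau$, waits until the first $u\ge T_0$ with $x_{\tau+u}=x_\tau$, and then copies the original path. It is $\delta$-lossy, so
$$V_\delta\ge\mathbb E\sum_{t<T}\psi_{e_{\tau+t}}-L-T\Pr(\tau\text{ is bad}).$$
Average over $\tau$ in a long initial interval and let its length tend to infinity. This gives $V_\delta\ge T(\nu'-2/a)$, and hence $V_\delta\ge T(\nu_\delta-2/a)$. Now use $V\ge V_\delta-1$ and $1/T\le1/a$ in (11). ■

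## Appendix B: Proof of Lemma 2

Fix $t$. Let $Y_i=(y_{i,0},\dots,y_{i,t})$ and $Y=(Y_1,\dots,Y_D)$. Define $K_iu=\mathbb E[u(s_{i,t})\mid Y_i]$. By independence, $K=\bigotimes_iK_i$ is the map $u\mapsto\mathbb E[u(s_t)\mid Y]$.

Each $K_i$ fixes constants. By (3), it maps mean-zero functions to mean-zero functions with norm at most $e^{-\delta/2}$. Hence $K$ has norm at most $e^{-\delta|I|/2}$ on $\mathcal H_{t,I}$. Its images for different $I$ are orthogonal, because the $Y_i$ are independent. It follows that
$$\|Kw\|_2\le e^{-\delta k/2}\|w\|_2\quad\text{whenever }\Pi_tw=0.$$

Let $h_e=\Pr(e_t=e\mid Y)$. The seed is independent of the doors and sensors, so $q_{t,e}=\mathbb E[h_e\mid s_t]$. For $w=q_{t,e}-\Pi_tq_{t,e}$,
$$\|w\|_2^2=\mathbb E[w(s_t)h_e]=\mathbb E[(Kw)h_e]\le e^{-\delta k/2}\|w\|_2\|h_e\|_2.$$
Thus $\|w\|_1\le\|w\|_2\le e^{-\delta k/2}\|h_e\|_2$.

The $h_e$ are nonnegative and sum to one, so $\sum_e\|h_e\|_2^2\le1$. By the Cauchy–Schwarz inequality, $\sum_e\|h_e\|_2\le\sqrt{|E|}$. ■

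## Appendix C: Proof of Lemma 3

Let $q$ be the densities of $\mu_f$, and put
$$w_t=\sum_e\|q_{t,e}-f_{t,e}\|_1,\qquad v_t=\sum_e\|f_{t,e}-\bar f_{t,e}\|_1,\qquad w_{-1}=0.$$
Both $q$ and $f$ solve (4), and the backward operators do not increase $L^1$ norms. Hence

$$\sum_x\Big\|\sum_{e\in\mathrm{Out}(x)}(q_{t,e}-f_{t,e})\Big\|_1\le w_{t-1}.\tag{12}$$

For fixed $(t,x,s)$, the vectors $(q_{t,e}(s))_{e\in\mathrm{Out}(x)}$ and $(\bar f_{t,e}(s))_{e\in\mathrm{Out}(x)}$ are nonnegative multiples of the same probability vector, namely the decision of $\mu_f$. Therefore
$$\sum_{e\in\mathrm{Out}(x)}|q_{t,e}-\bar f_{t,e}|=\Big|\sum_{e\in\mathrm{Out}(x)}(q_{t,e}-\bar f_{t,e})\Big|.$$
With (12), this gives $\sum_e\|q_{t,e}-\bar f_{t,e}\|_1\le w_{t-1}+v_t$. Hence $w_t\le w_{t-1}+2v_t$, and so $w_t\le2\sum_uv_u$ for every $t$. The rewards lie in $[0,1]$, so
$$V(\mu_f)\ge\sum_{t,e}\mathbb E[c_{t,e}f_{t,e}]-\sum_tw_t\ge F(f).$$

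For the second claim, let $q$ be the densities of a $\delta$-lossy policy $\mu$, and put $f_{t,e}=\Pi_tq_{t,e}$. By (6), $f$ solves (4). Its coefficients satisfy $\|r\|^2\le\sum_{t,e}\|q_{t,e}\|_2^2\le T$, so $r\in\mathcal K$.

The density $q_{t,e}$ is nonnegative and vanishes outside $A_{t,e}$. Hence $|f_{t,e}-\bar f_{t,e}|\le|f_{t,e}-q_{t,e}|$ pointwise. By Lemma 2,
$$F(r)\ge V(\mu)-(1+2T)\sum_{t,e}\|f_{t,e}-q_{t,e}\|_1\ge V(\mu)-3T^2\sqrt{|E|}\,e^{-\delta k/2}.$$
Take the supremum over $\mu$. ■

## Appendix D: Proof of Proposition 1

Orthonormality gives $\mathbb E\|\chi_t(s_t)\|^2\le d$. The scalar factor in (8) has absolute value at most $3T$, so $\mathbb E\|g^j\|^2\le9T^3|E|d$.

Let $r^\star$ maximize $F$ on $\mathcal K$. Projection does not increase the distance to $r^\star$, and $\mathbb E[g^j\mid r^j]$ is a supergradient at $r^j$. Hence
$$\mathbb E\|r^{j+1}-r^\star\|^2\le\mathbb E\|r^j-r^\star\|^2-2\alpha\,\mathbb E[F(r^\star)-F(r^j)]+9\alpha^2T^3|E|d.$$
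Sum over $j$, and use $\|r^1-r^\star\|^2\le4T$ and the concavity of $F$. This yields
$$\mathbb E[F(r^\star)-F(\hat r)]\le\frac{2T}{\alpha M}+\frac{9\alpha T^3|E|d}{2}=6T^2\sqrt{|E|d/M}.\qquad■$$

## Appendix E: Proof of Proposition 2

By the sparsification lemma [21] and the usual splitting of variables, rETH also holds, with a smaller $c_0$, for formulas in which each variable occurs at most three times. Take such a formula with $v$ variables, where $v$ is large in terms of $\delta$.

Its number of satisfying assignments is at most $2^v$. That number is therefore zero exactly when it vanishes modulo each of $v+1$ distinct primes in $[v^2,2v^2]$. It suffices to decide whether it vanishes modulo one such prime $p$.

Replace each literal by $\rho_j$ or $1-\rho_j$, and each clause by $1-\prod(1-\text{literal})$. The product $Q$ over all clauses is a polynomial over $\mathbb F_p$ of degree at most three in each variable. Its sum over $\{0,1\}^v$ is the count modulo $p$.

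The sum-check protocol starts with $\kappa_0=0$. In round $j$, the prover picks a polynomial $h_j$ of degree at most three with $h_j(0)+h_j(1)=\kappa_{j-1}$. A uniform $\rho_j\in\mathbb F_p$ is then drawn, and $\kappa_j=h_j(\rho_j)$. The verifier accepts if $\kappa_v=Q(\rho_1,\dots,\rho_v)$. If the sum is zero, some prover is always accepted. Otherwise, every prover is accepted with probability at most $3v/p\le1/2$ [19].

Put $D=\lceil\sqrt{v\ln v/\delta}\,\rceil$ and $\eta=e^{-\delta D}/4$. We encode $\lceil\log_2(1/\eta)\rceil$ consecutive runs of the protocol as an instance of Problem 2.

Each chain stores a clock and at most $\lceil v/D\rceil$ of the values $\rho_j$. It redraws $\rho_j$ just after the step in which $h_j$ is chosen. A vertex stores the time and a constant number of field elements. One step chooses $h_j$. The next reads $\rho_j$ through $p$ edges, each guarded by one possible value.

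After round $v$, at most $3v$ further reads evaluate $Q$, one literal at a time. The path continues only if the verifier accepts. A reward of $1$ is paid after the last run is accepted. Nonwaiting edges are available only at their scheduled time, so a policy that waits earlier earns nothing.

If the count is nonzero modulo $p$, every policy has value at most $\eta$. Suppose that it is zero. Let each sensor independently report its chain forever with probability $e^{-\delta}$, and report nothing otherwise. Then (3) holds with equality. Consider the policy that acts as the honest prover if all sensors work, and waits otherwise. It is $\delta$-lossy and has value $e^{-\delta D}=4\eta$.

The supposed algorithm thus yields value at least $3\eta$ in one case, with probability at least $3/4$, and at most $\eta$ in the other. Repetition and $\operatorname{poly}(v/\eta)$ simulations of its policy distinguish the cases, for all $v+1$ primes.

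Here $T$ and $|E|$ are polynomial in $v$, and $m\le(T+1)p^{\lceil v/D\rceil}$. Hence $\ln n\le C\sqrt{\delta v\ln v}$ for an absolute constant $C$. Also $\ln n\ge\delta D\ge\sqrt v$, so $\ln\ln n\ge\frac12\ln v$. The total time is at most $\exp(2cC^2v+o(v))$, which contradicts rETH for small $c$. ■

## Appendix F: Proof of Lemma 4

Let $\theta$ and $\theta'$ be a door's stationary probabilities of being open in $\mathcal E(z)$ and $\mathcal E(z-\delta)$. Give the door a mark $U_t$, initially uniform on $[0,1]$ and redrawn at each update. Set
$$s_t=\mathbf 1[U_t<\theta],\qquad y_t=\mathbf 1[U_t<\theta'],$$
where $1$ means open. Do this independently for all doors. Then $s$ and $y$ are stationary doors of the two environments, and $y$ is a sensor for $s$.

Given the update times and $y_0,\dots,y_t$, the mark is uniform on $[0,\theta')$ if $y_t=1$, and on $[\theta',1]$ otherwise. Hence $\mathbb E[s_t\mid y_0,\dots,y_t]=\mathbb E[s_t\mid y_t]$. Both variables are binary, so the ratio of the variances in (3) is their squared correlation:
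$$\frac{(\theta'-\theta\theta')^2}{\theta(1-\theta)\,\theta'(1-\theta')}=\frac{\theta'/(1-\theta')}{\theta/(1-\theta)}=e^{-\delta}.$$

Run an optimal policy for $\mathcal E(z-\delta)$ on the readings $y$. Since $y_t\le s_t$, each edge it chooses is available in $\mathcal E(z)$. It is a $\delta$-lossy policy with rate $\nu^\star(z-\delta)$.

A controller that observes $s$ can generate $y$ itself, by sampling $y_0$ given $s_0$ and then $y_{t+1}$ given $(s_t,y_t,s_{t+1})$. Thus $\nu^\star(z)\ge\nu^\star(z-\delta)$. ■

## Appendix G: Proof of Theorem 3

*Part a).* Apply Theorem 2 with $\eta=\varepsilon/(2H)$. By Lemma 4 and $\nu^\star(-\delta)\ge1/H$, we get $\nu(\mu)\ge(1-\varepsilon/2)\nu^\star(-\delta)$. Finally, $(1-\varepsilon/2)^{-1}\le1+\varepsilon$. This argument uses $H$ only for the two environments being compared.

*Part b).* We may assume $H\ge3$. Put $\delta=\beta\sigma\varepsilon/(2\ln H)$. The function $h(z)=\ln J^\star(z)$ is nonincreasing and takes values in $[0,\ln H]$ on $[-2,1]$. Therefore
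$$\mathbb E[h(z-\delta)-h(z)]=\frac1{2\sigma}\Big(\int_{-\sigma-\delta}^{-\sigma}h-\int_{\sigma-\delta}^{\sigma}h\Big)\le\frac{\delta\ln H}{2\sigma}=\frac{\beta\varepsilon}4.$$
By Markov's inequality, $J^\star(z-\delta)\le e^{\varepsilon/4}J^\star(z)$ with probability at least $1-\beta$. Apply part a) to $\mathcal E(z)$ with accuracy $\varepsilon/4$, and use $(1+\varepsilon/4)e^{\varepsilon/4}\le1+\varepsilon$.

*Part c).* Put $\xi=\varepsilon/20$ and
$$T_1=2H\lceil\log_2(H/\xi)\rceil,\qquad T_2=\lceil T_1/\xi\rceil,\qquad \lambda=\frac{\ln(2H/\xi)}{\xi},\qquad \delta=\frac1{\lambda\sqrt{D+\Gamma T_2}}.$$
Write $\nu=\nu^\star(0)$. We show in three steps that $\nu^\star(-\delta)\ge(1-5\xi)\nu$.

First, consider $T_2$ steps in $\mathcal E(0)$, starting at the base with stationary doors. Let $C$ be the number of cycles completed by a deterministic policy that maximizes $\mathbb EC$.

One admissible policy simulates an optimal stationary policy from time $\tau$ on, sampling its position given the door state. It waits for the simulated team to reach the base and then copies it. By the definition of a base, it misses at most one cycle. Averaging over $\tau$ gives
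$$\mathbb EC\ge T_2\nu-1\ge(1-\xi)T_2\nu,$$
because $\xi T_2\ge H\ge1/\nu$.

Second, run the maximizing policy in $\mathcal E(-\delta)$, with expectation $\mathbb E'$. Describe a door trajectory by its update times and by the values drawn initially and at updates. The likelihood ratio of $\mathcal E(-\delta)$ to $\mathcal E(0)$ is $e^\Lambda$, where $\Lambda$ has one summand $\ell$ for each draw. Each $\ell$ takes two values that differ by $\delta$, and $\mathbb Ee^\ell=1$.

Hoeffding's lemma gives $\mathbb Ee^{x\ell}\le\exp(x\,\mathbb E\ell+x^2\delta^2/8)$ for all real $x$. Taking $x=1$ shows $\mathbb E\ell\ge-\delta^2/8$. Since $\lambda\ge1$ and $\lambda\delta\le1$,
$$\mathbb Ee^{-\lambda\ell}\le e^{\lambda^2\delta^2/4}\le1+\lambda^2\delta^2/2.$$
There are $D$ initial draws, and door $i$ is updated independently with probability $\gamma_i$ at each step. Thus
$$\mathbb Ee^{-\lambda\Lambda}\le\exp\big((D+\Gamma T_2)\lambda^2\delta^2/2\big)<2.$$
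It follows that $\Pr(\Lambda<-\xi)\le2e^{-\lambda\xi}=\xi/H\le\xi\nu$. Since $0\le C\le T_2$,
$$\mathbb E'C=\mathbb E[e^\Lambda C]\ge e^{-\xi}\big(\mathbb EC-\xi T_2\nu\big)\ge(1-3\xi)T_2\nu.$$

Third, in $\mathcal E(-\delta)$ with stationary doors, alternate $T_1$ steps spent returning to the base with $T_2$ steps of this policy. Each attempt at a tour to the base succeeds within $2H$ steps with probability at least $1/2$. The return therefore fails with probability at most $\xi/H\le\xi\nu$, in which case the team waits through the next $T_2$ steps. Hence
$$\nu^\star(-\delta)\ge\frac{\mathbb E'C-\xi T_2\nu}{T_1+T_2}\ge\frac{1-4\xi}{1+\xi}\,\nu\ge(1-5\xi)\nu.$$

So $J^\star(-\delta)\le(1+\varepsilon/3)J^\star(0)$. Apply part a) with accuracy $\varepsilon/3$, noting that $(1+\varepsilon/3)^2\le1+\varepsilon$. The operation count follows from
$$\delta^{-1}=O\big(\varepsilon^{-3/2}\sqrt{D+\Gamma H}\,\log^{3/2}(n/\varepsilon)\big).\qquad■$$
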